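\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newcommand{\mR}{\mathbb R}
\newcommand{\mE}{\mathbb E}
\newcommand{\mP}{\mathbb P}
\newcommand{\mQ}{\mathbb Q}
\newcommand{\ve}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\T}{\mathcal T}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{The law of the iterated logarithm for reduced rank regression\\ with integrated regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the almost sure behavior of the reduced rank regression estimator when the regressors have both stationary and I(1) components. The exact rates are $\sqrt{\log\log T/T}$ in the stationary directions and $\log\log T/T$ in the integrated directions. The set of limit points of the normalized error is identified, jointly with that of unrestricted least squares. For Johansen's estimator of the cointegrating vectors this set is a nuclear norm ball of radius two. Convergence in distribution is strengthened to an almost sure approximation with polynomial error. The rates and the approximation persist under demeaning and detrending, and the noise may be a martingale difference with slightly more than two moments.
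\end{abstract}

\section{Introduction}

Consider the regression of $y_t\in\mR^s$ on $z_t^r\in\mR^{m_r}$ and $z_t^u\in\mR^{m_u}$,
\begin{equation}\label{eq:model}
y_t=b_rz_t^r+b_uz_t^u+u_t=bz_t+u_t,\qquad t=1,\dots,T,
\end{equation}
in which $b_r=\alpha\Gamma'$ has known rank $n\ge1$, with $\alpha\in\mR^{s\times n}$ and $\Gamma\in\mR^{m_r\times n}$, and $b_u$ is free. The regressors may be stationary, integrated or cointegrated. Unlike in an error correction model, $\Gamma'z_t^r$ and $z_t^u$ may themselves be integrated. Write $\ell_T=\log\log T$.

Weak limits in this model are well understood. Park and Phillips (1988) treat ordinary least squares (OLS). Reduced rank regression (RRR) is covered by Reinsel and Velu (1998) for stationary data and by Johansen (1995) and Anderson (2002) for error correction models, where Holberg and Ditlevsen (2022) also allow a misspecified rank. The general case is Theorem 3.2 of Bauer (2012).

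Less is known about individual sample paths. Bauer's theorem gives $\hat\beta_{RRR}-b=O((\log T)^6/\sqrt T)$ almost surely (a.s.), and its proof gives $O((\log T)^6/T)$ in the integrated directions of $z_t^r$. Bauer attributes these powers of $\log T$ to the method of proof, and for demeaned or detrended data he obtains rates in probability only. Strong consistency of OLS is studied by Lai and Wei (1982), Nielsen (2005) and Bauer (2009). The last paper gives $O(\sqrt{\ell_T/T})$ in the stationary and $O(\sqrt{\ell_T\log T}/T)$ in the integrated directions. General upper bounds for self-normalized martingales are available in de la Pe\~na, Lai and Shao (2009) and Janz (2026). None of these results identifies the limit points of the estimation error in the integrated directions. The closest exact results are scalar: the lower law of the iterated logarithm for $\int_0^TW^2$ of Donsker and Varadhan (1977), and the large deviations of the Dickey--Fuller ratio in Bercu, Coutin and Savy (2012) and Bercu and Richou (2016).

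The difficulty is that a least squares error can be large either because its numerator is large or because its denominator is small. Both are functionals of the same path, so separate bounds lose the constants. With several integrated regressors the path can be unusually large in some directions and unusually small in others at the same time. For RRR one must moreover follow two nested regressions jointly. We show that a single quadratic form controls all of this, namely the self-normalized score of the regression run backwards in time. Apart from an identity given by It\^o's formula, a bound on this form is the only restriction on the limit points.

The results are as follows.
\begin{itemize}
\item The exact a.s.\ rates of RRR are $\sqrt{\ell_T/T}$ and $\ell_T/T$, for raw, demeaned and detrended data. The second rate also improves the OLS bound quoted above.
\item For raw data the joint set of limit points of the normalized OLS and RRR errors is determined. To our knowledge this is new even for multivariate OLS and for Johansen's estimator.
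\item The normalized error is a.s.\ within $O(T^{-\kappa})$ of a random matrix that has exactly the limit law. This contains the weak convergence in Bauer (2012, Theorem 3.2), under weaker assumptions.
\end{itemize}

Section~\ref{sec:algo} defines the estimators, Section~\ref{sec:results} states the theorems, and Section~\ref{sec:special} computes the constants in examples. Section~\ref{sec:concl} concludes. The theorems are proved in Appendix~\ref{app:proofs}, and Appendix~\ref{app:notation} lists the main symbols.

\section{Estimation Algorithms}\label{sec:algo}

The data may be used raw, or $y_t$ and $z_t$ may first be replaced by their residuals from a regression on $1$ (demeaning) or on $(1,t)$ (detrending). The same symbols are used in all three cases. Let $\la a_t,c_t\ra=T^{-1}\sum_{t=1}^Ta_tc_t'$. The OLS estimator is
$$
\hat\beta_{OLS}=[\hat\beta_{OLS,r},\hat\beta_{OLS,u}]=\la y_t,z_t\ra\la z_t,z_t\ra^{-1},
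$$
and $\hat\Sigma=\la\hat u_t,\hat u_t\ra$ is computed from its residuals. Let $y_t^\pi$ and $z_t^\pi$ be the residuals of $y_t$ and $z_t^r$ after regression on $z_t^u$, and put $M_\pi=\la z_t^\pi,z_t^\pi\ra$. The RRR estimator, which maximizes the Gaussian likelihood under the rank restriction, is
$$
\hat\beta_{RRR,r}=\hat\beta_{OLS,r}M_\pi^{1/2}\hat V_n\hat V_n'M_\pi^{-1/2}.
$$
Here $\hat V_n$ holds $n$ leading right singular vectors of $\la y_t^\pi,y_t^\pi\ra^{-1/2}\hat\beta_{OLS,r}M_\pi^{1/2}$, with ties broken arbitrarily.

We also need the infeasible least squares estimator that knows $\Gamma$ and regresses $y_t$ on $\Gamma'z_t^r$ and $z_t^u$:
$$
\hat\beta_{\Gamma,r}=\hat\beta_{OLS,r}M_\pi\Gamma(\Gamma'M_\pi\Gamma)^{-1}\Gamma'.
$$
For each of the three estimators the second block is
\begin{equation}\label{eq:bu}
\hat\beta_u=\la y_t-\hat\beta_rz_t^r,z_t^u\ra\la z_t^u,z_t^u\ra^{-1}.
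\end{equation}

\section{Results}\label{sec:results}

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, the last being the sum of the singular values. Blocks of dimension zero are omitted, and products through them are zero.

\medskip\noindent
{\bf Assumption A:}
(a) $u_t=\Lambda\ve_t$ with $\Sigma=\Lambda\Lambda'>0$. The process $(\ve_t)_{t\in\mathbb Z}$ is an $\mR^k$-valued martingale difference sequence for a filtration $(\F_t)$. It satisfies $\mE(\ve_t\ve_t'|\F_{t-1})=I_k$ and $\mE(\|\ve_t\|^p|\F_{t-1})\le C$ for constants $p>2$ and $C<\infty$.

(b) For some nonsingular matrix $\T$ we have $\T z_t=(x_t',v_t')'$ with $x_t\in\mR^d$, $v_t\in\mR^q$ and
$$
\begin{pmatrix}x_t-x_{t-1}\\ v_t\end{pmatrix}=\sum_{j\ge1}C_j\ve_{t-j},\qquad\sum_{j\ge1}j\|C_j\|<\infty .
$$
The first $d$ rows of $\sum_jC_j$ form a matrix $J'$ of rank $d$, and $\mE v_tv_t'>0$. The initial value $x_0$ is an arbitrary random vector. $\Box$
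\medskip

By adjusting $\T$ we normalize $J'J=I_d$ and $\mE v_tv_t'=I_q$. Assumption P of Bauer (2012) implies Assumption A once the noise is standardized. Independence and fourth moments are not needed here, the summability condition is weaker, and $z_t^r$ may cointegrate with $z_t^u$.

The first step is a representation of RRR that holds in every sample and does not use Assumption A. Let the columns of $\alpha_\perp$ be a basis of the orthogonal complement of the columns of $\alpha$, and put
$$
\Pi=\Sigma\alpha_\perp(\alpha_\perp'\Sigma\alpha_\perp)^{-1}\alpha_\perp',\qquad
\hat\Pi=\hat\Sigma\alpha_\perp(\alpha_\perp'\hat\Sigma\alpha_\perp)^{-1}\alpha_\perp'.
$$

\begin{theorem}\label{thm:repr}
Suppose that $\la z_t,z_t\ra$ and $\hat\Sigma$ are nonsingular. Let $e_T=\|\hat\Sigma^{-1/2}(\hat\beta_{OLS}-b)\la z_t,z_t\ra^{1/2}\|$, and let $\sigma_T$ be the $n$th singular value of $\hat\Sigma^{-1/2}b_rM_\pi^{1/2}$. Then
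$$
\hat\beta_{RRR}=(I-\hat\Pi)\hat\beta_{OLS}+\hat\Pi\hat\beta_\Gamma+R_T,\qquad
\|\hat\Sigma^{-1/2}R_T\la z_t,z_t\ra^{1/2}\|\le8e_T^2/\sigma_T .
$$
\end{theorem}

This rests on a perturbation bound for the truncated singular value decomposition of the type proved by Vu, Chunikhina and Raich (2021). Only the smallest nonzero singular value enters, so it does no harm that others diverge when $\Gamma'z_t^r$ is integrated.

To describe the limits, let $\mathcal L\subset\mR^{d+q}$ be the column space of $(\T')^{-1}\diag(\Gamma,I_{m_u})$. It consists of the pairs $(g,h)$ for which $g'x_t+h'v_t$ is a linear combination of $\Gamma'z_t^r$ and $z_t^u$. Let the columns of $G$ and of $H$ be orthonormal bases of
$$
\{g:(g,h)\in\mathcal L\text{ for some }h\}\qquad\text{and}\qquad\{h:(0,h)\in\mathcal L\},
$$
respectively. Consider triples $\zeta=(N,S,Z)$ with $N\in\mR^{k\times d}$, $S\in\mR^{d\times d}$ positive definite and $Z\in\mR^{k\times q}$. Define
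\begin{gather*}
\Phi_{OLS}(\zeta)=\Lambda[NS^{-1},\,Z],\qquad
\Phi_\Gamma(\zeta)=\Lambda[NG(G'SG)^{-1}G',\,ZHH'],\\
\Phi_{RRR}=(I-\Pi)\Phi_{OLS}+\Pi\Phi_\Gamma,\qquad\Phi=(\Phi_{OLS},\Phi_{RRR}).
\end{gather*}
The forward and the backward quadratic form are
$$
Q_+(\zeta)=\|NS^{-1/2}\|_F^2+\|Z\|_F^2,\qquad
Q_-(\zeta)=\|(N+J)S^{-1/2}\|_F^2+\|Z\|_F^2 .
$$
Put
\begin{align*}
\K&=\{\zeta:\ Q_-(\zeta)\le2,\ \ J'N+N'J+I_d=ww'\text{ for some }w\in\mR^d\},\\
\K^*&=\{\zeta:\ Q_-(\zeta)\le2,\ \ Q_+(\zeta)\le2\}.
\end{align*}
On $\K$ we have $Q_--Q_+=w'S^{-1}w\ge0$, so $\K\subset\K^*$. Let $\cC$ and $\cC^*$ be the closures of $\Phi(\K)$ and $\Phi(\K^*)$. For $\bullet\in\{OLS,RRR\}$ the normalized error is
$$
E_T^\bullet=[E_{T,x}^\bullet,E_{T,v}^\bullet]
=(\hat\beta_\bullet-b)\,\T^{-1}\diag\Big(\frac T{\ell_T}I_d,\sqrt{\frac T{\ell_T}}\,I_q\Big).
$$

Finally, let $W$ and $B$ be independent standard Brownian motions in $\mR^k$ and $\mR^{k\times q}$, and let $V=J'W$. For raw data put $\bar V_T=V$. For demeaned or detrended data let $\bar V_T$ be the residual of $V$ after projection in $L^2[0,T]$ on the constant or the affine functions. Define $\zeta_T=(N_T,S_T,Z_T)$ by
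\begin{equation}\label{eq:zeta}
N_T=\frac1T\int_0^TdW\,\bar V_T',\qquad S_T=\frac1{T^2}\int_0^T\bar V_T\bar V_T'\,du,\qquad Z_T=\frac{B(T)}{\sqrt T}.
\end{equation}
Here and below, the random coefficients of an affine function are taken outside the It\^o integral. The law of $\zeta_T$ does not depend on $T$.

\begin{theorem}\label{thm:main}
Let Assumption A hold. Then the following statements hold almost surely.

(I) For raw data the sequence $(E_T^{OLS},E_T^{RRR})$ is bounded, and its set of limit points is exactly $\cC$.

(II) For demeaned or detrended data the sequence is bounded, and its set of limit points contains $\cC$ and is contained in $\cC^*$.

(III) In all three cases the set of limit points of $\sqrt{T/\ell_T}\,(\hat\beta_{RRR}-b)$ is
\begin{equation}\label{eq:ellipsoid}
\big\{[\,0,\ \Lambda Z-\Pi\Lambda Z(I_q-HH')\,]\,\T:\ \|Z\|_F^2\le2\big\}.
\end{equation}
Moreover
$$
\limsup_{T\to\infty}\|\Sigma^{-1/2}E_{T,v}^{RRR}\|_F=\sqrt2\ \text{ if }q\ge1,\qquad
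0<\limsup_{T\to\infty}\|\Sigma^{-1/2}E_{T,x}^{RRR}\|_*\le4\ \text{ if }d\ge1 .
$$

(IV) In all three cases, with $W$ and $B$ suitably defined on an extension of the probability space and for some constant $\kappa>0$,
$$
(\hat\beta_\bullet-b)\,\T^{-1}\diag(TI_d,\sqrt TI_q)=\Phi_\bullet(\zeta_T)+O(T^{-\kappa}),\qquad\bullet\in\{OLS,RRR\}.
$$
\end{theorem}

Part (III) shows that neither rate can be improved. Part (IV) implies joint convergence in distribution to $\Phi(\zeta_1)$. The effect of the rank restriction on the limit is $-\Pi(\Phi_{OLS}-\Phi_\Gamma)(\zeta_1)$. Its stationary columns are $-\Pi\Lambda Z_1(I-HH')$, which gives a closed form for the block that Bauer (2012) denotes by $\tilde R$ and defines as a limit.

Both conditions in $\K$ have a simple origin. For raw data It\^o's formula gives
\begin{equation}\label{eq:ito}
J'N_T+N_T'J+I_d=T^{-1}V(T)V(T)',
\end{equation}
which is the rank one condition. The matrix $N_T+J$ is the backward It\^o integral, so $Q_-$ is the self-normalized score of the time reversed path. Reverse regressions are familiar from unit root testing (Leybourne, 1995).

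\section{Special Cases}\label{sec:special}

We begin with the stationary directions. Let $f\in\mR^s$, $g\in\mR^{d+q}$ and $g_v=[0,I_q]\T g$. Since $\Pi\Sigma\Pi'=\Pi\Sigma=\Sigma\Pi'$, maximizing a linear functional over \eqref{eq:ellipsoid} gives
$$
\limsup_{T\to\infty}\sqrt{\frac T{2\ell_T}}\,f'(\hat\beta_{RRR}-b)g
=\Big(f'\Sigma f\,\|g_v\|^2-f'\Pi\Sigma f\,\|(I-HH')g_v\|^2\Big)^{1/2}\quad\text{a.s.}
$$
As in the classical law of the iterated logarithm, the constant is the asymptotic standard deviation. The subtracted term is the gain over OLS.

\medskip
Next let there be one integrated direction, $d=1$. For $f\in\mR^s$ the first column of $\Phi_\bullet$, multiplied by $f'$, equals $g'N/S$. Here $g=\Lambda'(I-\Pi)'f$ for RRR when $G$ is empty, and $g=\Lambda'f$ otherwise. Suppose $g\neq0$ and let $\rho=g'J/\|g\|$, the correlation of $g'\ve_t$ with the innovation of the stochastic trend. Then for raw, demeaned and detrended data
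\begin{equation}\label{eq:psi}
\limsup_{T\to\infty}f'E_{T,x}^\bullet=\|g\|\,\psi(\rho)\quad\text{a.s.},\qquad
\psi(\rho)=\begin{cases}2(1-\rho),&\rho\le1/2,\\ 1/(2\rho),&\rho\ge1/2.\end{cases}
\end{equation}

To prove this, take $\|g\|=1$ and write $A=N/S$ and $r=1/S$. On $\K^*$ we have $\|A\|^2\le2r$ and $\|A+rJ\|^2\le2r$. If $\rho\ge1/2$, then $g'A\le\sqrt{2r}-\rho r\le1/(2\rho)$. Equality holds for $r=1/(2\rho^2)$, $A=g/\rho-rJ$, $Z=0$, and this point lies in $\K$ because $2J'A+r=2-r\ge0$. If $\rho\le1/2$, put $\tau=1/(2-2\rho)\in(0,1]$. A convex combination of the two constraints gives $\|A+\tau rJ\|^2\le2r-\tau(1-\tau)r^2$. Since $1/2-\tau\rho=1-\tau$,
$$
g'A\le1+\tfrac14\|A+\tau rJ\|^2-\tau r\rho\le1+(1-\tau)(r-\tau r^2/4)\le1/\tau .
$$
Equality holds at the point of $\K$ given by $r=4(1-\rho)$, $A=2(g-J)$, $Z=0$. This proves \eqref{eq:psi}.

For a scalar random walk, \eqref{eq:psi} says that $T(\hat\beta_{OLS}-1)/\ell_T$ has lower limit $-4$ and upper limit $1/2$. These are the two points at which the rate function $\max(-c/4,2c)$ of Bercu, Coutin and Savy (2012) equals one.

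\medskip
Finally consider the error correction model
$$
\Delta X_t=\alpha\Gamma'X_{t-1}+\sum_{i=1}^l\Psi_i\Delta X_{t-i}+\Sigma^{1/2}\ve_t,\qquad1\le n<s,
$$
with $[\Gamma,\Gamma_\perp]$ an orthogonal matrix. Assume the I(1) conditions of Johansen (1995, Theorem 4.2), and choose the initial values so that $\Gamma'X_t$ and $\Delta X_t$ are linear processes. Put
$$
C_\infty=\Gamma_\perp\Big(\alpha_\perp'\big(I-\textstyle\sum_i\Psi_i\big)\Gamma_\perp\Big)^{-1}\alpha_\perp',\qquad
\Omega=\Gamma_\perp'C_\infty\Sigma C_\infty'\Gamma_\perp .
$$
Assumption A(b) holds with $x_t=\Omega^{-1/2}\Gamma_\perp'X_{t-1}$ and with $v_t$ the standardized vector of $\Gamma'X_{t-1}$ and the lagged differences. Write $\hat\beta_{RRR,r}=\hat\alpha\hat\Gamma'$ with $\hat\Gamma'\Gamma=I_n$. This is possible for large $T$, because $\hat\alpha=\hat\beta_{RRR,r}\Gamma\to\alpha$. Define
$$
\hat A_T=\frac T{\ell_T}(\alpha'\Sigma^{-1}\alpha)^{1/2}(\hat\Gamma-\Gamma)'\Gamma_\perp\Omega^{1/2},\qquad
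\hat Z_T=\Sigma^{-1/2}E_{T,v}^{RRR}.
$$
For raw, demeaned and detrended data, the set of limit points of $(\hat A_T,\hat Z_T)$ is a.s.
\begin{equation}\label{eq:nuclear}
\{(A,Z):\ \|A\|_*+\|Z\|_F^2\le2\}.
\end{equation}
In particular, the limit points of $\hat A_T$ fill the nuclear norm ball of radius two.

For the proof, note that $G$ is empty, $HH'=I$, and $J$ has the same column space as $\Sigma^{1/2}\alpha_\perp$. With $J_\perp=\Sigma^{-1/2}\alpha(\alpha'\Sigma^{-1}\alpha)^{-1/2}$ the matrix $[J,J_\perp]$ is orthogonal, and
$$
\Phi_{RRR}(\zeta)=\Sigma^{1/2}[J_\perp A,\,Z],\qquad A=J_\perp'NS^{-1}.
$$
Also $E_{T,x}^{RRR}=\hat\alpha(\alpha'\Sigma^{-1}\alpha)^{-1/2}\hat A_T$. It therefore suffices to show that the images of $\K$ and $\K^*$ under $\zeta\mapsto(A,Z)$ both have closure \eqref{eq:nuclear}. On $\K^*$ the parallelogram law gives
\begin{align*}
2-\|Z\|_F^2&\ge\|(N+J/2)S^{-1/2}\|_F^2+\tfrac14\|S^{-1/2}\|_F^2\\
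&\ge\|AS^{1/2}\|_F^2+\tfrac14\|S^{-1/2}\|_F^2\ \ge\ \|AS^{1/2}\|_F\|S^{-1/2}\|_F\ \ge\ \|A\|_* .
\end{align*}
Conversely, let $\|A\|_*+\|Z\|_F^2<2$. Take $S=\frac12(A'A+\epsilon I)^{-1/2}$ and $N=J_\perp AS-J/2$. The rank one condition holds with $w=0$, and $Q_-\le\tr(A'A+\epsilon I)^{1/2}+\|Z\|_F^2<2$ for small $\epsilon>0$. This proves \eqref{eq:nuclear}.

In the same model the point $(-J/2,(d/8)I_d,0)\in\K$ has $\|NS^{-1}\|_*=4$. Together with the bound \eqref{eq:bound} below, this gives
$$
\limsup_{T\to\infty}\|\Sigma^{-1/2}E_{T,x}^{OLS}\|_*=4,\qquad
\limsup_{T\to\infty}\|\Sigma^{-1/2}E_{T,x}^{RRR}\|_*=2\qquad\text{a.s.}
$$
Imposing the rank thus halves the almost sure envelope of the error in the integrated directions, whatever the dimension, the rank and the short run dynamics.

\section{Conclusions}\label{sec:concl}

The RRR estimator converges almost surely at the rates $\sqrt{\ell_T/T}$ and $\ell_T/T$, and at no faster ones. These are also the rates of OLS, so the rank restriction affects the set of limit points and leaves the orders unchanged. For raw data that set is described by one quadratic inequality and one rank condition.

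For demeaned and detrended data the limit points are determined for the stationary directions and for Johansen's estimator, and the exact constants are found when there is one stochastic trend. The full joint set is then only shown to lie between $\cC$ and $\cC^*$. Fully modified estimators are not treated.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Anderson, T.W. (2002). Reduced rank regression in cointegrated models. \emph{J. Econometrics} 106, 203--216.
\item Bauer, D. (2009). Almost sure bounds on the estimation error for OLS estimators when the regressors include certain MFI(1) processes. \emph{Econometric Theory} 25, 571--582.
\item Bauer, D. (2012). Asymptotic distribution of estimators in reduced rank regression settings when the regressors are integrated. arXiv:1211.1439.
\item Bercu, B., Coutin, L. and Savy, N. (2012). Sharp large deviations for the non-stationary Ornstein--Uhlenbeck process. \emph{Stochastic Process. Appl.} 122, 3393--3424.
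\item Bercu, B. and Richou, A. (2016). Large deviations and concentration inequalities for the Ornstein--Uhlenbeck process without tears. arXiv:1602.02092.
\item de la Pe\~na, V.H., Lai, T.L. and Shao, Q.-M. (2009). \emph{Self-Normalized Processes}. Springer.
\item Donsker, M.D. and Varadhan, S.R.S. (1977). On laws of the iterated logarithm for local times. \emph{Comm. Pure Appl. Math.} 30, 707--753.
\item Eberlein, E. (1986). On strong invariance principles under dependence assumptions. \emph{Ann. Probab.} 14, 260--270.
\item Holberg, C. and Ditlevsen, S. (2022). Weighted reduced rank estimators under cointegration rank uncertainty. arXiv:2208.04779.
\item Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
\item Janz, D. (2026). Self-normalised Bennett inequalities for Hilbert-valued martingales. arXiv:2608.15874.
\item Johansen, S. (1995). \emph{Likelihood-Based Inference in Cointegrated Vector Autoregressive Models}. Oxford University Press.
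\item Karatzas, I. and Shreve, S.E. (1991). \emph{Brownian Motion and Stochastic Calculus}, 2nd ed. Springer.
\item Lai, T.L. and Wei, C.Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Ann. Statist.} 10, 154--166.
\item Leybourne, S.J. (1995). Testing for unit roots using forward and reverse Dickey--Fuller regressions. \emph{Oxford Bull. Econom. Statist.} 57, 559--571.
\item Nielsen, B. (2005). Strong consistency results for least squares estimators in general vector autoregressions with deterministic terms. \emph{Econometric Theory} 21, 534--561.
\item Park, J.Y. and Phillips, P.C.B. (1988). Statistical inference in regressions with integrated processes: Part 1. \emph{Econometric Theory} 4, 468--497.
\item Reinsel, G.C. and Velu, R.P. (1998). \emph{Multivariate Reduced-Rank Regression}. Springer.
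\item Strassen, V. (1964). An invariance principle for the law of the iterated logarithm. \emph{Z. Wahrsch. Verw. Gebiete} 3, 211--226.
\item Vu, T., Chunikhina, E. and Raich, R. (2021). Perturbation expansions and error bounds for the truncated singular value decomposition. \emph{Linear Algebra Appl.} 627, 94--139.
\end{list}}

\appendix

\section{Proofs}\label{app:proofs}

Orders $O(\cdot)$ and $o(\cdot)$ of random quantities hold almost surely. The letter $C$ denotes a finite constant that may change from place to place, and $\delta>0$ is arbitrarily small. The norm of a triple is the largest of the spectral norms of its components. The overall scheme, a Brownian approximation followed by the two Borel--Cantelli lemmas, is that of Strassen (1964). Two published results are used in the following forms.

\medskip\noindent
{\bf Strong invariance principle} (Eberlein, 1986, Theorem 1, martingale case). Let $(\eta_t,\F_t)$ be a vector martingale difference sequence with $\mE\eta_t\eta_t'=I$ and $\sup_t\mE\|\eta_t\|^p<\infty$ for some $p>2$. Suppose that, for some $\theta>0$ and all $m\ge0$, $h\ge1$,
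$$
\mE\Big\|\mE\Big(\sum_{t=m+1}^{m+h}\eta_t\eta_t'\,\Big|\,\F_m\Big)-hI\Big\|\le Ch^{1-\theta}.
$$
Then on an extended probability space there is a standard Brownian motion that differs from $\sum_{t=1}^T\eta_t$ at time $T$ by $O(T^{1/2-\kappa})$, for some $\kappa>0$.

\medskip\noindent
{\bf Hypercontractivity} (Janson, 1997, Chapter 5). If $F$ lies in the sum of the Wiener chaoses of order at most two, then $\|F\|_{L^r}\le Cr\|F\|_{L^2}$ for all $r\ge2$.

\subsection{Preliminary lemmas}

The first lemma is a spectral norm version of the bound of Vu, Chunikhina and Raich (2021). We include a short proof.

\begin{lemma}\label{lem:svd}
Let $X$ have rank $n$ and smallest nonzero singular value $\sigma$. Let $P_L$ and $P_R$ be the orthogonal projections on the complements of its column and row spaces. Let $Y=X+E$, and let $Y_n$ be a singular value decomposition of $Y$ truncated after $n$ terms. Then $\|Y-Y_n-P_LYP_R\|\le8\|E\|^2/\sigma$.
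\end{lemma}

\begin{proof}
Put $e=\|E\|$ and $D=Y-Y_n$. Weyl's inequality gives $\|D\|\le e$. Let $\hat P_L$ and $\hat P_R$ project on the complements of the $n$ retained left and right singular vectors, so that $D=\hat P_LY=Y\hat P_R=\hat P_LY\hat P_R$. Then $\|\hat P_LX\|=\|D-\hat P_LE\|\le2e$, and likewise $\|X\hat P_R\|\le2e$. Let $X^\dagger$ be the Moore--Penrose inverse. The projections $\hat P_L$ and $P_L$ have equal rank, so
$$
\|\hat P_L-P_L\|=\|\hat P_L(I-P_L)\|=\|\hat P_LXX^\dagger\|\le2e/\sigma .
$$
In the same way $\|\hat P_R-P_R\|\le2e/\sigma$. Now
$$
D-P_LYP_R=(\hat P_LX)X^\dagger(X\hat P_R)+(\hat P_LE\hat P_R-P_LEP_R),
$$
and each of the two terms has norm at most $4e^2/\sigma$.
\end{proof}

Let $D_T=\diag(TI_d,\sqrt TI_q)$ and
$$
A_T=T\la\ve_t,\T z_t\ra D_T^{-1},\qquad M_T=TD_T^{-1}\la\T z_t,\T z_t\ra D_T^{-1},
$$
where $\ve_t$ and $z_t$ are demeaned or detrended whenever the data are.

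\begin{lemma}\label{lem:approx}
Under Assumption A one can choose $W$, $B$ and $\kappa>0$ such that
$$
A_T=[N_T,Z_T]+O(T^{-\kappa}),\quad M_T=\diag(S_T,I_q)+O(T^{-\kappa}),\quad\la\ve_t,\ve_t\ra=I_k+O(T^{-\kappa}).
$$
\end{lemma}

\begin{proof}
We may assume $p\le4$. The value of $\kappa$ is decreased when necessary. Steps 1 to 4 concern raw data. If $\mE\max_{T\le h}\|Y_T\|\le Ch^\gamma$ for all $h$ and some $\gamma>0$, then $Y_T=O(T^{\gamma+\delta})$, by Markov's inequality and the Borel--Cantelli lemma along $h=2^i$. This is used without further comment.

\emph{Step 1: linear processes.} Let $a_t$ and $c_t$ be causal linear filters of $(\ve_t)$ with absolutely summable coefficients. Uniformly in $m$,
\begin{equation}\label{eq:lin}
\mE\max_{T\le h}\Big\|\sum_{t=m+1}^{m+T}a_t\Big\|\le Ch^{1/2},\qquad
\mE\max_{T\le h}\Big\|\sum_{t=m+1}^{m+T}(a_tc_t'-\mE a_tc_t')\Big\|\le Ch^{2/p}.
\end{equation}
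Indeed, for fixed $i,j$ the sequences $\ve_{t-i}$ and $\ve_{t-i}\ve_{t-j}'-1_{\{i=j\}}I$ are martingale differences. They are bounded in $L^2$ and $L^{p/2}$ respectively, uniformly in $i,j$. Apply the inequalities of Doob and von Bahr--Esseen, and sum over $i,j$ against the filter coefficients. This proves the claims about $\la\ve_t,\ve_t\ra$ and $\la v_t,v_t\ra$.

\emph{Step 2: coupling.} The sequence $\eta_t=(1,v_t')'\otimes\ve_t$ is a martingale difference sequence bounded in $L^p$, with
$$
\mE(\eta_t\eta_t'|\F_{t-1})=\begin{pmatrix}1&v_t'\\ v_t&v_tv_t'\end{pmatrix}\otimes I_k .
$$
By \eqref{eq:lin} the strong invariance principle applies with $\theta=1-2/p$. Writing $\xi_T=\sum_{t=1}^T\ve_t$, and $\xi_T=0$ for $T\le0$, we obtain independent $W$ and $B$ with
\begin{equation}\label{eq:sip}
\xi_T-W(T)=O(T^{1/2-\kappa}),\qquad\sum_{t=1}^T\ve_tv_t'-B(T)=O(T^{1/2-\kappa}).
\end{equation}
This settles the second block of $A_T$.

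\emph{Step 3: the remaining blocks of $M_T$.} The Beveridge--Nelson decomposition gives $x_t=J'\xi_{t-1}+r_t+x^*$ for $t\ge1$. Here $x^*$ is a fixed random vector and $r_t$ is an absolutely summable filter of $\ve_{t-1},\ve_{t-2},\dots$. As $r_t$ is bounded in $L^p$, we have $r_t=O(t^{1/p+\delta})$. The oscillation of $W$ on $[t-1,t]$ is $O(t^\delta)$. Hence
\begin{equation}\label{eq:unif}
\max_{t\le T}\sup_{u\in[t-1,t]}\|x_t-V(u)\|=O(T^{1/2-\kappa}).
\end{equation}
Since $\sup_{u\le T}\|W(u)\|=O(T^{1/2+\delta})$, this gives $T^{-2}\sum_{t\le T}x_tx_t'=S_T+O(T^{-\kappa+\delta})$.

For the cross moments, split $\xi_{t-1}$ into $\xi_{t-j-1}$ and a sum of at most $j$ innovations. Doob's inequality for the first part and the Cauchy--Schwarz inequality for the second give
$$
\mE\max_{T\le h}\Big\|\sum_{t=1}^T\xi_{t-1}\ve_{t-j}'\Big\|\le Ch\sqrt j,\qquad j\ge1 .
$$
Summing against $\|C_j\|$, and using \eqref{eq:lin} for $r_t+x^*$, we get $\sum_{t\le T}x_tv_t'=O(T^{1+\delta})$. The off-diagonal block of $M_T$ is thus $O(T^{-1/2+\delta})$.

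\emph{Step 4: the stochastic integral.} By \eqref{eq:lin}, $\sum_{t\le T}\ve_t(r_t+x^*)'=O(T^{2/p+\delta})$. It remains to compare $\sum_{t\le T}\ve_t\xi_{t-1}'$ with $\int_0^TdW\,W'$. Let $h=2^i$ and $h/2<T\le h$. Put $g=\lceil h^{1-\kappa/2}\rceil$ and $[u]=g\lfloor u/g\rfloor$. The processes
$$
\sum_{t=1}^T\ve_t(\xi_{t-1}-\xi_{[t-1]})',\qquad\int_0^TdW(u)\,(W(u)-W([u]))'
$$
are martingales, each in its own filtration. Their maxima over $T\le h$ have $L^2$ norm at most $C\sqrt{hg}$, so both are $O(h^{1-\kappa/4+\delta})$. After subtracting them we are left with
$$
\sum_{0\le j<T/g}(\xi_{\min((j+1)g,T)}-\xi_{jg})\,\xi_{jg}'
$$
and the same sum formed from $W$. There are at most $h^{\kappa/2}+1$ terms, and by \eqref{eq:sip} corresponding terms differ by $O(h^{1-\kappa+\delta})$, uniformly. The total error is $O(T^{1-\kappa/4+\delta})$, which proves the claim for the first block of $A_T$.

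\emph{Step 5: deterministic terms.} Let $\varphi$ be the vector of orthonormal polynomials on $[0,1]$ of degree zero, or of degrees zero and one. Put $\varphi_t=\varphi(t/T)$, so that $\la\varphi_t,\varphi_t\ra=I+O(1/T)$. For the raw processes, summation by parts and \eqref{eq:lin}--\eqref{eq:unif} give
\begin{align*}
T^{1/2}\la\ve_t,\varphi_t\ra&=T^{-1/2}\int_0^TdW(u)\,\varphi(u/T)'+O(T^{-\kappa})=O(T^\delta),\\
T^{-1/2}\la x_t,\varphi_t\ra&=T^{-3/2}\int_0^TV(u)\varphi(u/T)'du+O(T^{-\kappa})=O(T^\delta),\\
\la v_t,\varphi_t\ra&=O(T^{-1/2+\delta}).
\end{align*}
Demeaning or detrending subtracts $\la a_t,\varphi_t\ra\la\varphi_t,\varphi_t\ra^{-1}\la\varphi_t,c_t\ra$ from $\la a_t,c_t\ra$. For the pairs $(\ve,x)$ and $(x,x)$ the normalized correction is, up to $O(T^{-\kappa+\delta})$, the one caused by replacing $V$ with $\bar V_T$ in \eqref{eq:zeta}. For all other pairs it is $O(T^{-1/2+2\delta})$.
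\end{proof}

The next two lemmas concern $\zeta_T$ alone and hold for all three versions of $\bar V_T$. Both need a continuity estimate. For $a<c$ let $\zeta_{a,c}$ be the triple \eqref{eq:zeta} computed at time $c-a$ from the increments $(W,B)(a+\cdot)-(W,B)(a)$. Its entries lie in the Wiener chaoses of order at most two. They are polynomials, with coefficients smooth in $(a,c)$, in $W(a)$, $B(c)-B(a)$ and the integrals
$$
\int_a^cW_j\,dW_i,\quad\int_a^cW_iW_j\,du,\quad\int_a^cu^l\,dW_i,\quad\int_a^cu^lW_i\,du\qquad(l=0,1).
$$
By the It\^o isometry and hypercontractivity, each of these variables is locally H\"older continuous of order $1/2$ in $(a,c)$ in every $L^r$. H\"older's inequality gives the same for $\zeta_{a,c}$ in $L^2$. Hypercontractivity then yields, for $a,a'\in[0,1/2]$, $c,c'\in[1,e]$ and $r\ge2$,
\begin{equation}\label{eq:holder}
\|\zeta_{a,c}\|_{L^r}\le Cr,\qquad\|\zeta_{a,c}-\zeta_{a',c'}\|_{L^r}\le Cr\,(|a-a'|+|c-c'|)^{1/2}.
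\end{equation}

\begin{lemma}\label{lem:upper}
Almost surely $\limsup_{T\to\infty}Q_\pm(\zeta_T)/\ell_T\le2$ for both signs. Moreover $\zeta_T=O(\ell_T^2)$ and $S_T^{-1}=O(\ell_T)$.
\end{lemma}

\begin{proof}
Let $\lambda\ge8$ and put $Q_\pm^\lambda(N,S,Z)=Q_\pm(N,S+\lambda^{-2}I,Z)$. On the convex set where $S\ge0$ and $\|N\|,\|Z\|\le C\lambda^2$, these functions are Lipschitz with constant $C\lambda^8$.

\emph{Step 1: a bound that is uniform over affine shifts.} Let $U$ be a standard Brownian motion in $\mR^k$ on $[0,1]$, independent of $Z_1$. For $m=(m_0,m_1)\in\mR^{2d}$ put
$$
Y_m(u)=J'U(u)+m_0+m_1u,\qquad N(m)=\int_0^1dU\,Y_m',\qquad S(m)=\int_0^1Y_mY_m'\,du,
$$
where $N(m)$ is the version that is affine in $m$. Let $F(m)=Q_+^\lambda(N(m),S(m),Z_1)$. We claim that
\begin{equation}\label{eq:shift}
\mP\Big(\sup_{\|m\|\le\lambda}F(m)>2\lambda\Big)\le C\lambda^Ce^{-\lambda}.
\end{equation}

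We use the method of mixtures (de la Pe\~na, Lai and Shao, 2009). For fixed $m$ and fixed matrices $\Theta_1,\Theta_2$, the exponential supermartingale inequality gives
$$
\mE\exp\big\{\tr\Theta_1N(m)'-\tfrac12\tr\Theta_1S(m)\Theta_1'+\tr\Theta_2Z_1'-\tfrac12\|\Theta_2\|_F^2\big\}\le1 .
$$
Integrating over $\Theta_1,\Theta_2$ with independent $\mathcal N(0,\lambda^2)$ entries, we obtain
\begin{equation}\label{eq:mix}
\mE\Big[\det(I+\lambda^2S(m))^{-k/2}(1+\lambda^2)^{-kq/2}\exp\frac{F(m)}{2(1+\lambda^{-2})}\Big]\le1 .
\end{equation}

Let $\mathcal A$ be the event that $\sup_u\|U(u)\|\le\lambda$, $\|Z_1\|\le\lambda$ and $\|\int_0^1dU\,U'\|\le\lambda^2$. Gaussian tail bounds and hypercontractivity with $r=\lambda$ give $\mP(\mathcal A^c)\le Ce^{-\lambda}$. On $\mathcal A$ and for $\|m\|\le\lambda$, the matrices $N(m)$ and $S(m)$ are bounded by $C\lambda^2$ and are $C\lambda$-Lipschitz in $m$. So $F$ is $C\lambda^9$-Lipschitz there. Hence there is a deterministic set of at most $C\lambda^{20d}$ points of the ball such that, on $\mathcal A$, the event in \eqref{eq:shift} forces $F(m)>2\lambda-1$ at one of them. Since $(\lambda-1/2)/(1+\lambda^{-2})\ge\lambda-1$, inequality \eqref{eq:mix} gives
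$$
\mP(\mathcal A\cap\{F(m)>2\lambda-1\})\le C\lambda^{2kd+kq}e^{-\lambda}
$$
at each of these points. A union bound proves \eqref{eq:shift}.

\emph{Step 2: the two directions of time.} Take first $U=W$. Then $\bar V_1=Y_m$ for a random $m$ with $\|m\|\le C\sup_{u\le1}\|W(u)\|$, and $F(m)=Q_+^\lambda(\zeta_1)$.

Take next $U(u)=W(1-u)-W(1)$, which is again a standard Brownian motion. Then $\bar V_1(1-u)=Y_m(u)$ for another random $m$ with the same bound, and $S(m)=S_1$. The left endpoint Riemann sums for $N(m)$ are
$$
-\sum_j\big(W(t_{j+1})-W(t_j)\big)\bar V_1(t_{j+1})',
$$
where $(t_j)$ is the reflected partition. They converge in probability to $-(N_1+J)$, because the quadratic covariation of $W$ and $V$ over $[0,1]$ is $J$. Thus
\begin{equation}\label{eq:reverse}
N(m)=-(N_1+J),
\end{equation}
and $F(m)=Q_-^\lambda(\zeta_1)$. In both cases $\mP(\|m\|>\lambda)\le Ce^{-\lambda}$. By \eqref{eq:shift} and scaling, for every $T>0$,
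\begin{equation}\label{eq:fixedT}
\mP\big(Q_\pm^\lambda(\zeta_T)>2\lambda\big)\le C\lambda^Ce^{-\lambda}.
\end{equation}

\emph{Step 3: uniformity in $T$.} Let $\Upsilon$ be the sum of the supremum norm and the $1/4$-H\"older seminorm of $T\mapsto\zeta_T$ on $[1,e]$. Dyadic chaining and \eqref{eq:holder} give, for $r\ge8$,
$$
\|\Upsilon\|_{L^r}\le Cr\sum_{j\ge0}2^{j/4+j/r-j/2}\le Cr .
$$
Taking $r=\lambda$ shows that $\mP(\Upsilon>\lambda^2)\le Ce^{-\lambda}$. On $\{\Upsilon\le\lambda^2\}$ we have $|Q_\pm^\lambda(\zeta_T)-Q_\pm^\lambda(\zeta_{T'})|\le C\lambda^{10}|T-T'|^{1/4}$. Applying \eqref{eq:fixedT} on a grid of $C\lambda^{40}$ points, we find that outside an event of probability $C\lambda^Ce^{-\lambda}$
\begin{equation}\label{eq:block}
\|\zeta_T\|\le\lambda^2,\qquad Q_+^\lambda(\zeta_T)\le2\lambda+1,\qquad Q_-^\lambda(\zeta_T)\le2\lambda+1
\end{equation}
for all $T\in[1,e]$. By scaling the same holds on each interval $[e^i,e^{i+1}]$. Choose $\lambda=(1+\epsilon)\log i$ there, with $\epsilon>0$. The exceptional probabilities are summable, so a.s.\ \eqref{eq:block} holds on $[e^i,e^{i+1}]$ for all large $i$.

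\emph{Step 4: removing the regularization.} Since $J=(N_T+J)-N_T$ and $J'J=I$, the triangle inequality and \eqref{eq:block} give $\tr(S_T+\lambda^{-2}I)^{-1}\le8\lambda+4$. Therefore
$$
S_T\ge\Big(1-\frac{8\lambda+4}{\lambda^2}\Big)(S_T+\lambda^{-2}I).
$$
Consequently $Q_\pm(\zeta_T)\le(2+o(1))\lambda$ and $\tr S_T^{-1}\le(8+o(1))\lambda$. As $\lambda\le(1+\epsilon)\ell_T$ and $\epsilon$ is arbitrary, the lemma follows.
\end{proof}

For $c>0$ write $c\circ(N,S,Z)=(N,cS,c^{-1/2}Z)$. This operation preserves the rank one condition, and
\begin{equation}\label{eq:homog}
Q_\pm(c\circ\zeta)=Q_\pm(\zeta)/c,\qquad\Phi_\bullet(c\circ\zeta)=\Phi_\bullet(\zeta)\diag(c^{-1}I_d,c^{-1/2}I_q).
\end{equation}

\begin{lemma}\label{lem:lower}
Almost surely every point of $\K$ is a limit point of $\ell_T\circ\zeta_T$ as $T\to\infty$ through the integers.
\end{lemma}

\begin{proof}
By \eqref{eq:homog}, $\K$ has a countable dense subset on which $Q_-<2$. Sets of limit points are closed, so it suffices to treat one fixed $\zeta=(N,S,Z)\in\K$ with $Q_-(\zeta)<2$. Let $w$ be the vector in its rank one condition, and fix $\epsilon>0$. We first show that the events $\mathcal B_\lambda=\{\|\lambda\circ\zeta_\lambda-\zeta\|<\epsilon\}$ satisfy
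\begin{equation}\label{eq:low}
\liminf_{\lambda\to\infty}\lambda^{-1}\log\mP(\mathcal B_\lambda)\ge-Q_-(\zeta)/2 .
\end{equation}

\emph{Step 1: a change of measure in reversed time.} Put $\Theta=(N+J)S^{-1}$ and $K=J'\Theta$. Then
$$
KS+SK'=J'N+N'J+2I=I+ww'>0 .
$$
By Lyapunov's theorem all eigenvalues of $K$ have positive real part, and
\begin{equation}\label{eq:lyap}
S=\int_0^\infty e^{-Kt}(I+ww')e^{-K't}\,dt .
\end{equation}
For $0\le t\le\lambda$ let $U(t)=W(\lambda-t)-W(\lambda)$ and $Y(t)=\sqrt\lambda\,w+J'U(t)$. Define $\mQ=\mQ_\lambda$ by
$$
\log\frac{d\mQ}{d\mP}=-\int_0^\lambda(\Theta Y)'dU-\frac12\int_0^\lambda\|\Theta Y\|^2dt+\tr Z'B(\lambda)-\frac\lambda2\|Z\|_F^2 .
$$
The drift has linear growth in $U$, so $\mQ$ is a probability measure (Karatzas and Shreve, 1991, Corollary 3.5.16). By Girsanov's theorem, $\tilde U(t)=U(t)+\int_0^t\Theta Y\,du$ and $B(t)-tZ$ are independent standard Brownian motions under $\mQ$. Since $dY=-KY\,dt+J'd\tilde U$,
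$$
Y(t)=\sqrt\lambda\,e^{-Kt}w+Y^0(t),\qquad Y^0(t)=\int_0^te^{-K(t-u)}J'\,d\tilde U(u).
$$

\emph{Step 2: limits under $\mQ$.} The process $Y^0$ is centered Gaussian with exponentially decaying covariances. Its variance tends to $S_0=\int_0^\infty e^{-Kt}e^{-K't}dt>0$. Hence $\lambda^{-1}\int_0^\lambda Y^0Y^{0\prime}dt\to S_0$ in $L^2(\mQ)$. The cross terms in $\lambda^{-1}\int_0^\lambda YY'dt$ are $O_\mQ(\lambda^{-1/2})$. With \eqref{eq:lyap} we obtain
$$
\frac1\lambda\int_0^\lambda YY'dt=S+o_\mQ(1),\qquad
-\frac1\lambda\int_0^\lambda dU\,Y'=\Theta S+o_\mQ(1)=N+J+o_\mQ(1),
$$
where the second relation uses $\int_0^\lambda d\tilde U\,Y'=O_\mQ(\sqrt\lambda)$. Also $B(\lambda)/\lambda=Z+o_\mQ(1)$, and $Y(\lambda)$ converges in law to $\mathcal N(0,S_0)$. For $l=0,1$, second moments show that $\int_0^\lambda(t/\lambda)^lY\,dt$, and hence $\int_0^\lambda(t/\lambda)^ldU$, is $O_\mQ(\sqrt\lambda)$. Finally
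\begin{equation}\label{eq:lr}
\frac1\lambda\log\frac{d\mQ}{d\mP}=\tfrac12\tr\Theta S\Theta'+\tfrac12\|Z\|_F^2+o_\mQ(1)=\tfrac12Q_-(\zeta)+o_\mQ(1).
\end{equation}

Now $V(\lambda-t)=Y(t)-Y(\lambda)$, so $\bar V_\lambda(\lambda-t)=Y(t)-m_0-m_1t/\lambda$. For raw data $m_0=Y(\lambda)$ and $m_1=0$. Otherwise $m_0,m_1$ are the coefficients of the projection of $Y$, and they are $O_\mQ(\lambda^{-1/2})$. Using the reversal identity \eqref{eq:reverse} on $[0,\lambda]$, we get in all cases
$$
N_\lambda+J=-\frac1\lambda\int_0^\lambda dU\,(Y-m_0-m_1t/\lambda)'=N+J+o_\mQ(1),\qquad
\lambda S_\lambda=S+m_0m_0'+o_\mQ(1),
$$
and $\lambda^{-1/2}Z_\lambda=Z+o_\mQ(1)$. The probability $\mQ(\|m_0\|^2<\epsilon/2)$ has a positive limit, so $\liminf\mQ(\mathcal B_\lambda)>0$. By \eqref{eq:lr}, for every $\delta>0$,
$$
\mP(\mathcal B_\lambda)\ge e^{-\lambda(Q_-(\zeta)/2+\delta)}\big(\mQ(\mathcal B_\lambda)-o(1)\big).
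$$
This proves \eqref{eq:low}.

\emph{Step 3: independent blocks.} Let $T_j=j!$ and $\lambda_j=\ell_{T_j}$, so that $\lambda_j/\log j\to1$. The triples $\zeta^{(j)}=\zeta_{T_{j-1},T_j}$ are independent, and each has the law of $\zeta_{\lambda_j}$. By \eqref{eq:low} and $Q_-(\zeta)<2$, the event $\|\lambda_j\circ\zeta^{(j)}-\zeta\|<\epsilon$ has probability at least $1/j$ for large $j$. It therefore occurs infinitely often, a.s.

Scaling and \eqref{eq:holder} give $\|\zeta^{(j)}-\zeta_{T_j}\|_{L^8}=\|\zeta_{1/j,1}-\zeta_{0,1}\|_{L^8}\le Cj^{-1/2}$. By the Borel--Cantelli lemma $\zeta^{(j)}-\zeta_{T_j}=O(j^{-1/4})$, and so $\lambda_j\circ\zeta^{(j)}-\lambda_j\circ\zeta_{T_j}\to0$. Letting $\epsilon$ tend to zero along a sequence completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:repr}}

Let $F=\hat\beta_{OLS,r}M_\pi^{1/2}$ and $Y=\hat\Sigma^{-1/2}F$. Since $\la y_t^\pi,y_t^\pi\ra=FF'+\hat\Sigma$,
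$$
F'\la y_t^\pi,y_t^\pi\ra^{-1}F=Y'Y(I+Y'Y)^{-1}.
$$
The map $a\mapsto a/(1+a)$ is strictly increasing on $[0,\infty)$. So $\hat V_n$ also holds $n$ leading right singular vectors of $Y$, and $Y_n=\hat\Sigma^{-1/2}\hat\beta_{RRR,r}M_\pi^{1/2}$.

Apply Lemma~\ref{lem:svd} with $X=\hat\Sigma^{-1/2}b_rM_\pi^{1/2}$. We have $\|Y-X\|\le e_T$, because $\la z_t,z_t\ra\ge\diag(M_\pi,0)$. The two projections are
$$
P_L=\hat\Sigma^{-1/2}\hat\Pi\hat\Sigma^{1/2},\qquad P_R=I-M_\pi^{1/2}\Gamma(\Gamma'M_\pi\Gamma)^{-1}\Gamma'M_\pi^{1/2},
$$
so that $P_LYP_R=\hat\Sigma^{-1/2}\hat\Pi(\hat\beta_{OLS,r}-\hat\beta_{\Gamma,r})M_\pi^{1/2}$. The lemma shows that the first block $R_{T,r}$ of $R_T$ satisfies $\|\hat\Sigma^{-1/2}R_{T,r}M_\pi^{1/2}\|\le8e_T^2/\sigma_T$. By \eqref{eq:bu}, $R_Tz_t=R_{T,r}z_t^\pi$. Hence $R_T\la z_t,z_t\ra R_T'=R_{T,r}M_\pi R_{T,r}'$, which gives the claim. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

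\subsubsection{Strong approximation}

We begin with (IV). By Lemmas~\ref{lem:approx} and~\ref{lem:upper}, $A_T$ and $M_T$ are $O(\ell_T^2)$, and $M_T\ge\frac12\diag(S_T,I)$ for large $T$. In particular $M_T^{-1}=O(\ell_T)$. Powers of $\ell_T$ are absorbed by decreasing $\kappa$, which we take below $1/2$. Thus
$$
(\hat\beta_{OLS}-b)\T^{-1}D_T=\Lambda A_TM_T^{-1}=\Phi_{OLS}(\zeta_T)+O(T^{-\kappa}).
$$

By the definition of $G$ and $H$ there is a matrix $F_0$ such that the columns of
$$
L=\begin{pmatrix}G&0\\ F_0&H\end{pmatrix}\qquad\text{and}\qquad
L_T=\begin{pmatrix}G&0\\ T^{-1/2}F_0&H\end{pmatrix}
$$
are bases of $\mathcal L$ and $D_T\mathcal L$. The estimator $\hat\beta_\Gamma$ comes from the correctly specified regression of $y_t$ on $L'\T z_t$. Since $L_T=\diag(G,H)+O(T^{-1/2})$,
$$
(\hat\beta_\Gamma-b)\T^{-1}D_T=\Lambda A_TL_T(L_T'M_TL_T)^{-1}L_T'=\Phi_\Gamma(\zeta_T)+O(T^{-\kappa}).
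$$

Next, $\tr A_TM_T^{-1}A_T'=Q_+(\zeta_T)+o(1)=O(\ell_T)$. It follows that
$$
\hat\Sigma=\Lambda\big(\la\ve_t,\ve_t\ra-T^{-1}A_TM_T^{-1}A_T'\big)\Lambda'=\Sigma+O(T^{-\kappa}),
$$
that $\hat\Pi=\Pi+O(T^{-\kappa})$, and that $e_T^2=T^{-1}\|\hat\Sigma^{-1/2}\Lambda A_TM_T^{-1/2}\|^2=O(\ell_T/T)$. For large $T$,
$$
\la\T z_t,\T z_t\ra=T^{-1}D_TM_TD_T\ge\tfrac12\diag(TS_T,I)\ge\tfrac12I .
$$
So the smallest eigenvalues of $\la z_t,z_t\ra$ and of its Schur complement $M_\pi$ stay away from zero, and $1/\sigma_T=O(1)$. Theorem~\ref{thm:repr} therefore applies for large $T$, and
$$
\|R_T\T^{-1}D_T\|\le\sqrt T\,\|R_T\la z_t,z_t\ra^{1/2}\|\,\|M_T^{-1/2}\|=O(\ell_T^{3/2}T^{-1/2}).
$$
Inserting these estimates into the representation of Theorem~\ref{thm:repr} proves (IV).

\subsubsection{Limit points}

By (IV) and \eqref{eq:homog},
\begin{equation}\label{eq:E}
(E_T^{OLS},E_T^{RRR})=\Phi(\ell_T\circ\zeta_T)+o(1).
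\end{equation}
The map $\Phi$ is continuous at every triple with $S>0$. Lemma~\ref{lem:lower} thus shows that every point of $\Phi(\K)$, and hence of $\cC$, is a limit point. This holds for raw, demeaned and detrended data.

For the converse we first bound $\Phi$ on $\K^*$. The matrix $P=\Sigma^{-1/2}\Pi\Sigma^{1/2}$ is an orthogonal projection, and so is $P_G=S^{1/2}G(G'SG)^{-1}G'S^{1/2}$. The matrix $\Lambda_0=\Sigma^{-1/2}\Lambda$ has orthonormal rows. With $Y=\Lambda_0NS^{-1/2}$,
\begin{equation}\label{eq:std}
\Sigma^{-1/2}\Phi_{RRR}(\zeta)=\big[\,((I-P)Y+PYP_G)S^{-1/2},\ \ (I-P)\Lambda_0Z+P\Lambda_0ZHH'\,\big].
\end{equation}
The same formula with $P=0$ gives $\Sigma^{-1/2}\Phi_{OLS}$. On $\K^*$ we have $\|Y\|_F\le\sqrt2$, $\|Z\|_F\le\sqrt2$ and
$$
\|S^{-1/2}\|_F=\|JS^{-1/2}\|_F\le\|(N+J)S^{-1/2}\|_F+\|NS^{-1/2}\|_F\le2\sqrt2 .
$$
The ranges of $P$ and $I-P$ are orthogonal, and $\|XX_1\|_*\le\|X\|_F\|X_1\|_F$ for any matrices $X,X_1$. Hence for both estimators the two blocks of $\Phi_\bullet$ satisfy
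\begin{equation}\label{eq:bound}
\|\Sigma^{-1/2}\Phi_{\bullet,x}\|_*\le4,\qquad\|\Sigma^{-1/2}\Phi_{\bullet,v}\|_F\le\sqrt2\qquad\text{on }\K^* .
\end{equation}
In particular $\cC$ and $\cC^*$ are compact.

Let $c_T=\max\{1,Q_+(\zeta_T)/(2\ell_T),Q_-(\zeta_T)/(2\ell_T)\}$. By Lemma~\ref{lem:upper}, $c_T\to1$. The triple $(c_T\ell_T)\circ\zeta_T$ belongs to $\K^*$. For raw data it belongs to $\K$, by \eqref{eq:ito}. From \eqref{eq:homog} and \eqref{eq:bound},
$$
\Phi(\ell_T\circ\zeta_T)-\Phi\big((c_T\ell_T)\circ\zeta_T\big)\to0 .
$$
So the distance of the sequence \eqref{eq:E} from $\cC^*$ tends to zero, and for raw data so does its distance from $\cC$. This proves (I) and (II).

\subsubsection{Exactness of the rates}

Since $E_{T,x}^{RRR}$ is bounded,
$$
\sqrt{T/\ell_T}\,(\hat\beta_{RRR}-b)=[0,E_{T,v}^{RRR}]\,\T+o(1).
$$
Every triple in $\K^*$ has $\|Z\|_F^2\le2$. Conversely, if $\|Z\|_F^2<2$, then $(-J/2,cI,Z)\in\K$ for large $c$. Together with (I) and (II) this gives \eqref{eq:ellipsoid}.

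The projection $I-P$ has rank $n\ge1$. Let $f$ be a unit vector in its range. If $q\ge1$, take $Z=\sqrt2\,\Lambda_0'fh'$ for a unit vector $h\in\mR^q$. The second block of \eqref{eq:std} then equals $\sqrt2fh'$, so the bound $\sqrt2$ in \eqref{eq:bound} is attained at a limit point.

If $d\ge1$, consider $N=-J/2+(I-JJ')N_0$ with $N_0\in\mR^{k\times d}$. Then $(N,cI,0)\in\K$ for large $c$, with $w=0$. Because $f'\Lambda_0\ne0$, at least one of $f'\Lambda_0J$ and $f'\Lambda_0(I-JJ')$ is nonzero, so $N_0$ can be chosen with $f'\Lambda_0N\ne0$. Multiplying the first block of \eqref{eq:std} by $f'$ gives $f'\Lambda_0N/c\ne0$. Thus $E_{T,x}^{RRR}$ has a nonzero limit point. The upper bound $4$ is \eqref{eq:bound}. This proves (III). \qed

\section{Collection of notation}\label{app:notation}

\begin{tabular}{ll}
$x_t$, $v_t$ & standardized integrated and stationary regressors, $\T z_t=(x_t',v_t')'$\\
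$J$ & $k\times d$ matrix with $J'J=I_d$; $J'\ve_t$ drives the stochastic trends\\
$G$, $H$ & integrated and stationary directions spanned by $\Gamma'z_t^r$ and $z_t^u$\\
$\Pi$ & $\Sigma\alpha_\perp(\alpha_\perp'\Sigma\alpha_\perp)^{-1}\alpha_\perp'$\\
$\hat\beta_\Gamma$ & least squares estimator with $\Gamma$ known\\
$\ell_T$, $D_T$ & $\log\log T$ and $\diag(TI_d,\sqrt TI_q)$\\
$A_T$, $M_T$ & normalized sample score and sample moment matrix\\
$\zeta_T=(N_T,S_T,Z_T)$ & their Brownian counterparts, see \eqref{eq:zeta}\\
$Q_+$, $Q_-$ & forward and backward quadratic forms\\
$c\circ(N,S,Z)$ & $(N,cS,c^{-1/2}Z)$\\
$\cC$, $\cC^*$ & closures of $\Phi(\K)$ and $\Phi(\K^*)$
\end{tabular}

\end{document}
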